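# Rank Tests Certify a Mixture of Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are pooled from $k$ hidden populations, a causal graph can be learned by testing whether certain probability matrices have rank at most $k$. Existing guarantees assume that the populations exist. We ask whether the tests prove that they do. Each test may have its own $k$-state explanation, so in general they do not. We show that they do when the confounding is pervasive. For an arbitrary distribution and a bounded-degree DAG, suppose that the low-order tests pass up to $\varepsilon$ and that $m$ separated groups of variables attain rank $k$ with margin $\tau$. We construct one $k$-valued variable given which the low-order causal Markov conditions hold up to $O(\varepsilon+1/m)$, except at a few early vertices. The hypotheses can be checked from $O(\log n)$ samples. If the tests pass exactly, about $k^2/\tau$ groups make the conclusion exact, and the order $1/\tau$ is optimal. If in addition the tests of every order pass, the distribution is a mixture of $k$ Bayesian networks.

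## 1 INTRODUCTION

A distribution that satisfies the conditional independences of a directed acyclic graph (DAG) is a Bayesian network on that DAG. Independence tests therefore check the model that they are used to learn.

Mazaheri, Gordon, Rabani and Schulman (2023) study data drawn from $k$ hidden populations, where no conditional independence is visible. They agglomerate variables into groups and test whether the joint probability matrix of two groups has rank at most $k$. Their analysis starts from the assumption that a single $k$-valued confounder exists. We ask whether the rank tests also check this assumption.

A matrix of nonnegative rank $k$ is explained by some $k$-valued variable, but different matrices may need different variables. For example, let three bits be uniform subject to even parity, and let all other bits be independent. Of any two disjoint groups, one contains at most one of the three bits, so every test of the empty graph has nonnegative rank at most 2. Yet four populations are needed, because a product distribution supported on even-parity strings is a point mass.

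The dependence in this example is confined to three variables. We prove that once the dependence is widespread, the separate explanations merge into one.

### 1.1 Problem Statement

Let $G$ be a DAG of maximum degree at most $\Delta$ on a set $V$ of $n$ binary variables. Let $P$ be **any** distribution on $\{0,1\}^V$. For disjoint $A,B,C\subseteq V$ and an assignment $c$ to $C$, put
$$M[A,B;c]_{a,b}=P(a,b,c).$$
The triple $(A,B,C)$ is a *test* if $C$ d-separates $A$ from $B$. Its *order* is $|A\cup B\cup C|$. Write $\sigma_j$ for the $j$th largest singular value.

A set $W$ is *ancestral* if it contains the parents of its members. For $A\subseteq W$, let $\partial_WA$ be the set of neighbors of $A$ outside $A$ in the moral graph of $G[W]$. Thus $\partial A:=\partial_VA$ is the Markov boundary.

**Definition 1.** *Probes* are sets $S_1,\dots,S_m$ of $s$ vertices each, whose *windows* $R_i=S_i\cup\partial S_i$ are pairwise disjoint. A test $(S_i,S_j,C)$ is *shielded* if $C\supseteq\partial_WS_i\cup\partial_WS_j$ for some ancestral $W\supseteq S_i\cup S_j\cup C$.

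Each window has at most $w:=s(\Delta^2+1)$ vertices.

**Definition 2.** The *defect* $\varepsilon_t$ is the maximum of $\sigma_{k+1}(M[A,B;c])$ over tests of order at most $t$ and assignments $c$. The *strength* $\tau_t$ is the minimum of $\sigma_k(M[S_i,S_j;c])$ over shielded tests of order at most $t$ and assignments $c$.

Let $\mathrm{Pa}(v)$ denote the parents of $v$, and $\mathrm{Nd}(v)$ its non-descendants other than $v$.

**Definition 3.** The set $H$ of *early vertices* consists of those $v$ for which $\mathrm{Nd}(v)$ contains fewer than $\Delta+8$ probes.

The set $H$ is ancestral. It plays the role of the early vertices of Mazaheri et al., among which rank tests can fail to see a non-adjacency.

Probes are easy to find. Scan a topological order, greedily select vertices at pairwise moral distance at least 3, and group them $s$ at a time. Each selection excludes at most $\Delta^4+1$ vertices. This gives $m\ge\lfloor n/(s(\Delta^4+1))\rfloor$ and $|H|\le(\Delta+8)s(\Delta^4+1)$.

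**Assumptions.** We assume only a small defect and a positive strength, both of which are properties of observable marginals. We assume no latent variable, faithfulness or genericity.

Well-separated mixtures meet these assumptions uniformly in $n$. Take a mixture of $k$ Bayesian networks on $G$ with weights and table entries at least $p$. Suppose that for each probe and each value of each boundary $\partial_WS_i$, the matrix of its $k$ within-class conditional laws has $\sigma_k\ge\zeta$. Then $\varepsilon_t=0$ and $\tau_t\ge\zeta^2p^{t+1}$. Such mixtures exist with $s=\lceil\lg k\rceil$.

### 1.2 Contributions

**One Latent Class for All Tests.** The first result uses only tests of bounded order and tolerates error in them. Fix an integer $\ell>\Delta$.

**Theorem 1.** *Let $t=\ell+12w$ and suppose $\tau_t\ge\tau>0$. There is a function $U:\{0,1\}^V\to[k]$ such that, whenever $v\notin H$, $\mathrm{Pa}(v)\subseteq T\subseteq\mathrm{Nd}(v)$ and $|T|\le\ell$,*
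$$\sum_{x_v,x_T,u}\bigl|P(x_v,x_T,u)-P(x_v\mid x_{\mathrm{Pa}(v)},u)\,P(x_T,u)\bigr|\le K\Bigl(\varepsilon_t+\frac1m\Bigr).$$
*The constant $K$ depends only on $k,t,\tau$.*

In particular, every non-adjacent pair not contained in $H$ is nearly independent given $U$ and the parents of one endpoint. For $\ell=\Delta+1$ and $s=O(\log k)$, the hypothesis involves $n^{O(\Delta^2\log k)}$ matrices. This matches the count in Phase I of Mazaheri et al., although we use larger agglomerations and every assignment $c$.

**Exact Populations at an Optimal Threshold.** With exact tests, the $1/m$ error disappears at a finite value of $m$.

**Theorem 2.** *Let $t=\ell+(2k+12)w$. Suppose $\varepsilon_t=0$, $\tau_t>0$ and*
$$m\ \ge\ t+k^2/\tau_t .$$

*(a) The marginals of $P$ on sets $Y$ with $|Y|\le\ell$ extend to strictly positive, mutually consistent laws of $(X_Y,U)$ with $U\in[k]$. In these laws, $X_v$ is independent of $X_T$ given $X_{\mathrm{Pa}(v)}$ and $U$ whenever $v\notin H$, $\mathrm{Pa}(v)\subseteq T\subseteq\mathrm{Nd}(v)$ and $T\cup\{v\}\subseteq Y$.*

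*(b) If also $\varepsilon_n=0$, there are positive weights $\pi_u$ and strictly positive distributions $P_u$ with*
$$P(x)=\sum_{u=1}^k\pi_u\,P_u(x_H)\prod_{v\notin H}P_u(x_v\mid x_{\mathrm{Pa}(v)}).$$

Section 5 shows that the order $1/\tau_t$ is necessary in (a), already for $k=2$.

**A Finite-Sample Certificate.** Let $\hat\varepsilon_t$ and $\hat\tau_t$ be computed from $N$ independent samples, and set
$$\gamma=2^{t/2}\sqrt{\frac{t\ln(2n+1)+\ln(2/\delta)}{2N}} .$$

**Corollary 3.** *With probability at least $1-\delta$, the following holds simultaneously for all graphs and probe families with parameters $\Delta,s$. If $\hat\tau_t\ge\tau+\gamma$, the conclusion of Theorem 1 holds with error $K(\hat\varepsilon_t+\gamma+1/m)$.*

*Proof.* There are at most $(2n+1)^t$ assignments to at most $t$ variables. By Hoeffding's inequality and a union bound, every matrix of order at most $t$ is estimated within $\gamma$ in Frobenius norm. So are its singular values. ∎

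The graph may therefore be learned from the same data that certify it.

### 1.3 Related Works

**Learning Mixtures.** Anandkumar et al. (2012) and Mazaheri et al. (2023) use rank to learn graphs in mixtures. Gordon et al. (2023) recover the parameters given the graph, and Chen et al. (2024) use tensor rank to learn latent structure. All of them assume that the data come from the latent model.

**Constraints of Latent Class Models.** The closest converses concern models with no edges among the observables. Landsberg and Manivel (2004) and Draisma and Kuttler (2014) relate flattening ranks to border rank, which allows complex parameters and limits. Allman et al. (2015) characterize mixtures of two product distributions by ranks and supermodularity. Allman, Rhodes and Taylor (2014) characterize nonsingular $k$-state latent tree models by equations and positive definite quadratic forms. Our exact argument uses forms of this kind, but derives their positivity instead of imposing it. We also allow a general sparse DAG and, in Theorem 1, inexact constraints on small marginals.

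**Existence of Latent Variables.** Finite de Finetti theorems (Diaconis and Freedman, 1980) require exchangeability. Correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012) needs no symmetry, but it controls only average dependence, and its number of classes grows with the accuracy. Recovering a latent variable from many indicators is familiar from factor models (Chamberlain and Rothschild, 1983) and item response theory (Ellis and Junker, 1997). We know of no earlier theorem that derives a common latent class for a DAG from rank tests.

**Borrowed Techniques.** The statistics of Section 3 resemble the bridge functions of Miao et al. (2018). Passing from finite rank and positivity to a basis of idempotents follows Freedman, Lovász and Schrijver (2007). Lemma 5 uses a barycentric spanner (Awerbuch and Kleinberg, 2008).

## 2 PRELIMINARIES

**Notation.** Expectations are under $P$, and $1_y$ is the indicator of an assignment $y$. For $I\subseteq[m]$, write $S_I$ and $R_I$ for the unions of the corresponding probes and windows. The pseudoinverse of $M$ is $M^+$.

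By the moralization criterion (Lauritzen et al., 1990), disjoint subsets $A,B,C$ of an ancestral set $W$ form a test whenever $\partial_WA\subseteq C$. Every test below arises in this way.

**Error Terms.** Write $\varepsilon=\varepsilon_t$. We prove the two theorems together, under the following conventions.

- For Theorem 1, put $\eta=\varepsilon+1/m$. The word "bounded" and the symbols $O$ and $\Omega$ refer to constants depending only on $k,t,\tau$. We may assume that $\eta$ is below a small constant of this kind, since otherwise the theorem is trivial.
- For Theorem 2, put $\eta=\varepsilon=0$ and $\tau=\tau_t$. All error terms vanish, and $\Omega(1)$ means nonzero.

A function is *local* if it depends on at most $t-5w$ variables. For Theorem 2(b), tests of every order are available and every function counts as local.

**Outline of Construction.** Section 3 attaches a statistic $F_i\in\mathbb R^k$ to each probe. These statistics can replace one another inside expectations, which substitutes for exchangeability. Section 4.1 extracts $k$ classes from them and shows that the classes explain the probes. Section 4.2 extends this to the other vertices.

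## 3 RANK TESTS GIVE INTERCHANGEABLE STATISTICS

**Lemma 1.** *Suppose $\|M\|\le1$, $\|Q\|=O(1)$, $\sigma_{k+1}(M)\le\varepsilon$ and $\sigma_k(QM)=\Omega(1)$. Then $M=XQM+O(\varepsilon)$ for a bounded matrix $X$. The transposed statement also holds.*

*Proof.* Let $M_0$ be a best rank-$k$ approximation of $M$. Then $\sigma_k(QM_0)=\Omega(1)$, so $QM_0$ and $M_0$ have the same row space. Take $X=M_0(QM_0)^+$. Then $M-XQM=(I-XQ)(M-M_0)$. ∎

We often verify the last hypothesis as follows. If summing or deleting rows and columns turns a matrix into that of a shielded test, then the original matrix has $\sigma_k=\Omega(1)$.

**Definition 4.** Let $1\le|I|\le2$. A bounded function $\phi$ of the variables $R_I$ is *$I$-null* if $E[\phi Z]=O(\varepsilon)$ for every bounded local $Z$ that does not depend on $S_I$.

Nullity can be checked against one other probe, on one event.

**Lemma 2.** *Let $g$ assign the boundaries of at most three probes outside $I$, one of which is $S_r$. Let $\phi$ be a bounded function of $R_I$. If $E[\phi\,1_c1_g1_b]=O(\varepsilon)$ for all assignments $c$ to $\partial S_I$ and $b$ to $S_r$, then $\phi$ is $I$-null.*

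*Proof.* Given $Z$, let $Y$ consist of $S_r$ and the variables of $Z$ and $g$, with $\partial S_I$ removed. Then $(S_I,Y,\partial S_I)$ is an available test, since it adds at most five windows to the variables of $Z$.

Fix $c$. Summing and deleting columns of $M=M[S_I,Y;c]$ gives $M'=M[S_I,S_r;c,g]$, and $\sigma_k(M')=\Omega(1)$. By Lemma 1, $M=M'X+O(\varepsilon)$. Hence $\phi(\cdot,c)^\top M=O(\varepsilon)$. Pair this with $Z(\cdot,c)$ and sum over $c$. ∎

The next lemma uses the first four probes for calibration. Its proof is in Appendix A.1.

**Lemma 3.** *There are bounded functions $F_i,\beta_i:\{0,1\}^{R_i}\to\mathbb R^k$ for $i\ge5$, a bounded vector $\alpha$, and a bounded linear map $\mathcal T:\mathbb R^k\to\mathbb R^{k\times k}$ such that, for distinct $i,j\ge5$:*

*(a) $F_i-F_j$ is $\{i,j\}$-null;*

*(b) $1_b-\langle\beta_i(b,X_{\partial S_i}),F_i\rangle$ is $\{i\}$-null for each assignment $b$ to $S_i$;*

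*(c) $F_iF_j^\top-\mathcal T(F_i)$ and $1-\langle\alpha,F_i\rangle$ are $\{i,j\}$-null.*

From now on, all probes have index at least 5. The lemma is preserved by a change of basis of the $F_i$ that is bounded with bounded inverse, if $\beta_i,\alpha,\mathcal T$ are transformed accordingly.

Once its boundary is assigned, we view $\beta_i$ as a $k\times2^s$ matrix. Let $y$ assign at most $t-7w$ variables, including $\partial S_i\cup\partial S_j$ and excluding $S_i\cup S_j$. Applying (b) twice gives
$$M[S_i,S_j;y]=\beta_i^\top\,E[F_iF_j^\top1_y]\,\beta_j+O(\varepsilon).\tag{1}$$
This test is shielded, so all three factors have $\sigma_k=\Omega(1)$.

## 4 CONSTRUCTION

**Definition 5.** A *splitting* on $Y\subseteq V$ is a list of bounded signed measures $\mu_1,\dots,\mu_k$ on $\{0,1\}^Y$ that sum to the marginal of $P$. For disjoint $A,D\subseteq Y$, it *screens $A$ by $D$* if there are bounded functions $p_u$ with
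$$\mu_u(y)=p_u(y_A,y_D)\,\mu_u(y_{Y\setminus A})+O(\eta)\qquad\text{for all }u,y.$$

Screening is preserved when variables outside $A\cup D$ are summed out.

### 4.1 Step I: Finding the Classes

#### 4.1.1 Approximate Tests

**Lemma 4.** *In the setting of Theorem 1, there is $U:\{0,1\}^V\to[k]$ such that $\mu_u(y)=P(y,U=u)$ screens $S_i$ by $\partial S_i$ on every $Y\supseteq R_i$ with $|Y|\le\ell+4w$.*

*Proof.* Let $\Theta$ be the average of $F_5,\dots,F_m$. We show that $\Theta$ concentrates near $k$ points.

*Moment identities.* A local function meets only $O(1)$ probes. Averaging Lemma 3(c) over pairs of probes gives
$$E[(\Theta\Theta^\top-\mathcal T(\Theta))Z]=O(\eta),\qquad E[(1-\langle\alpha,\Theta\rangle)Z]=O(\eta)\tag{2}$$
for bounded local $Z$, and hence for averages of such functions. This covers $Z=1_yq(\Theta)$, where $y$ assigns at most $\ell+4w$ variables and $q$ has degree at most 3 and bounded coefficients.

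Let $c$ assign $\partial S_5\cup\partial S_6$. Lemma 3(a) gives $E[\Theta\Theta^\top1_c]=E[F_5F_6^\top1_c]+O(\eta)$. The left side is positive semidefinite, and it has $\sigma_k=\Omega(1)$ by (1). Thus $E[\Theta\Theta^\top]\succeq\Omega(1)I$, and we may change basis so that $E[\Theta\Theta^\top]=I$.

Taking $Z$ linear in $\Theta$ in (2) shows that $\mathcal T$ is within $O(\eta)$ of the map $\theta\mapsto E[\langle\theta,\Theta\rangle\Theta\Theta^\top]$. Replace $\mathcal T$ by this map. Then (2) still holds, and $\mathcal T(\theta)\theta'=\mathcal T(\theta')\theta$.

*Clusters.* Put
$$\rho(\theta)=\|\theta\theta^\top-\mathcal T(\theta)\|_F+|1-\langle\alpha,\theta\rangle|.$$
Using the residuals themselves as $Z$ in (2) gives $E[\rho(\Theta)^2]=O(\eta)$. For any two values $\theta,\theta'$ of $\Theta$, the symmetry of $\mathcal T$ gives
$$|\langle\theta,\theta'\rangle|\,\|\theta-\theta'\|=O(\rho(\theta)+\rho(\theta')).\tag{3}$$

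The squared determinant of $k$ independent copies of $\Theta$ is bounded and has mean $k!$. It is therefore at least $1/2$ with probability $\Omega(1)$. By Markov's inequality, there are values $\theta_1,\dots,\theta_k$ with squared determinant at least $1/2$ and $\rho(\theta_u)=O(\sqrt\eta)$ for every $u$. Let $U$ be the index of the $\theta_u$ nearest to $\Theta$.

If a value $\theta$ has $\rho(\theta)\le1/2$, then $\|\theta\|=\Omega(1)$, so $|\langle\theta,\theta_u\rangle|=\Omega(1)$ for some $u$. By (3), $\|\theta-\theta_u\|=O(\rho(\theta)+\sqrt\eta)$. This bound is trivial when $\rho(\theta)>1/2$. Hence
$$E\|\Theta-\theta_U\|^2=O(\eta).\tag{4}$$

*Screening.* Change basis so that $\theta_u$ is the standard basis vector $e_u$. Then $\mathcal T(e_u)=e_ue_u^\top+O(\sqrt\eta)$. So the linear map $L$ sending $\theta$ to the diagonal of $\mathcal T(\theta)$ equals $I+O(\sqrt\eta)$.

Let $q_u=3\Theta_u^2-2\Theta_u^3$. This cubic has zero derivative at 0 and 1, so (4) gives $E|q_u-1_{U=u}|=O(\eta)$. On the event $U=u$, the diagonal of $\Theta\Theta^\top$ is $(2\Theta_u-1)e_u+O(\|\Theta-e_u\|^2)$. The diagonal of (2), with $Z=1_yq_u$, therefore reads
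$$(2e_ue_u^\top-L)\,E[\Theta\,1_y1_{U=u}]=e_u\,\mu_u(y)+O(\eta).$$
The matrix on the left has a bounded inverse. Thus $E[\Theta\,1_y1_{U=u}]=z_u\mu_u(y)+O(\eta)$ for a bounded vector $z_u$ that does not depend on $y$.

Now let $y$ assign $Y\setminus S_i$ and let $b$ assign $S_i$. Expand $q_u$ as an average of local functions. All but an $O(1/m)$ fraction of them avoid $S_i$. For each remaining term, apply Lemma 3(b), and then use Lemma 3(a) to replace $F_i$ by $F_j$, which is allowed for all but $O(1)$ indices $j$. Averaging gives
$$\begin{aligned}\mu_u(b,y)&=E[1_b1_yq_u]+O(\eta)\\&=\langle\beta_i(b,y_{\partial S_i}),E[\Theta\,1_yq_u]\rangle+O(\eta)\\&=\langle\beta_i(b,y_{\partial S_i}),z_u\rangle\,\mu_u(y)+O(\eta).\qquad∎\end{aligned}$$

#### 4.1.2 Exact Tests

Assume the hypotheses of Theorem 2. For a function $Z$ of at most $t-7w$ variables, define
$$J(Z)=E[F_iF_j^\top Z],$$
using two distinct probes on which $Z$ does not depend. There are at least three such probes. By Lemma 3(a), $J(Z)$ is independent of the ordered pair chosen, so it is symmetric.

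**Lemma 5.** *$J(1_g)$ is positive definite for every assignment $g$ to at most $\ell+5w$ variables.*

*Proof.* Discard the probes whose windows meet the variables of $g$. For each boundary value, $\beta_i$ has rank $k$ by (1). Define $F_i^*=(\beta_i\beta_i^\top)^{-1}\beta_i$, viewed as a function on $R_i$ whose values are the columns of these matrices. By Lemma 3(b), $F_i^*$ may replace $F_i$ in the definition of $J$.

*Two spanners.* Choose $k$ distinct probes and one value of $F_i^*$ from each, maximizing the absolute determinant of the chosen values $\xi_1,\dots,\xi_k$. The maximum is nonzero because each probe's values span $\mathbb R^k$. By Cramer's rule, every value of every other probe is a combination of the $\xi_a$ with coefficients in $[-1,1]$.

Repeat this among the remaining probes to obtain $\xi'_1,\dots,\xi'_k$. Let $h$ assign to the boundaries of these $2k$ probes the values at which the vectors were chosen. Call the other probes *free*. Their number $r$ satisfies
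$$r\ge m-4-(\ell+5w)-2k>1+k^2/\tau.$$

Put $J_0=J(1_g1_h)$. For a probe $i$ in the first group and $j$ in the second, (1) gives
$$M[S_i,S_j;g,h]^+=(F_j^*)^\top J_0^{-1}F_i^*.$$
This matrix has norm at most $1/\tau$, so $|\xi_a^\top J_0^{-1}\xi'_b|\le1/\tau$ for all $a,b$. Hence any two values $f,f'$ of free probes satisfy
$$|f^\top J_0^{-1}f'|\le k^2/\tau.\tag{5}$$

*No small eigenvalues.* Let $\Sigma=\frac1r\sum_{i\text{ free}}E[F_i^*(F_i^*)^\top1_g]$. By (1), a nonzero column of $\beta_i$ gives a nonzero row of each shielded matrix. So every nonzero value of $F_i^*$ occurs with positive probability on $g$, and $\Sigma\succ0$. Averaging the square of (5) gives
$$\operatorname{tr}(\Sigma J_0^{-1}\Sigma J_0^{-1})\le(k^2/\tau)^2.$$
Every eigenvalue of $\Sigma^{-1/2}J_0\Sigma^{-1/2}$ therefore has absolute value at least $\tau/k^2$.

*No large negative eigenvalues.* Let $Z$ be $1_g1_h$ or $1_g(1-1_h)$, and let $\Phi=\sum_{i\text{ free}}F_i^*$. Then
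$$0\preceq E[\Phi\Phi^\top Z]\preceq r\Sigma+r(r-1)J(Z),$$
so $J(Z)\succeq-\Sigma/(r-1)$. Since $1/(r-1)<\tau/k^2$, the first choice of $Z$ forces $J_0\succeq(\tau/k^2)\Sigma$. Adding the bound for the second choice gives $J(1_g)\succ0$. ∎

**Lemma 6.** *There are consistent, strictly positive splittings on all sets of at most $\ell+5w$ variables. Each screens $S_i$ by $\partial S_i$ whenever its set contains $R_i$. If $\varepsilon_n=0$, they are the marginals of a signed splitting on $V$ with the same screening property.*

*Proof.* By Lemma 5, we may change basis so that $J(1)=I$. Write $T_a=\mathcal T(e_a)$. For distinct probes, Lemma 3(c) gives
$$E[F_{i,a}F_{j,b}F_{i',c}]=(T_c)_{ab}.$$
By Lemma 3(a), this is symmetric in $a,b,c$. A second application of Lemma 3(c) gives
$$E[F_{i,a}F_{j,b}F_{i',c}F_{j',d}]=(T_aT_c)_{bd},$$
which is symmetric in all four indices. So the $T_a$ are commuting symmetric matrices.

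After an orthogonal change of basis they are all diagonal. By symmetry, $(T_c)_{ab}$ then vanishes unless $a=b=c$. These remaining entries are nonzero because $I=\mathcal T(E[F_i])$. After rescaling coordinates,
$$F_{i,u}F_{j,u'}-1_{u=u'}F_{i,u}\quad\text{is }\{i,j\}\text{-null}.\tag{6}$$
Multiplying $1-\langle\alpha,F_i\rangle$ by the $u$th coordinate of a third probe's statistic and taking expectations gives $\alpha_u=1$.

Define $\mu_u(y)=E[F_{j,u}1_y]=J(1_y)_{uu}$, using any probe $j$ that $y$ avoids. These measures are consistent and sum to $P$. They are positive by Lemma 5. If $y$ includes $\partial S_i$ and avoids $S_i$, then Lemma 3(b) and (6) give
$$E[F_{j,u}1_b1_y]=\beta_{i,u}(b,y_{\partial S_i})\,E[F_{i,u}F_{j,u}1_y].\tag{7}$$
This says $\mu_u(b,y)=\beta_{i,u}\,\mu_u(y)$, which is screening. Summing over $b$ shows that $\sum_b\beta_{i,u}(b,c)=1$.

If $\varepsilon_n=0$, then (7) holds for assignments of any size that avoid $S_i\cup S_j$. Define
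$$\mu_u(x)=\beta_{i,u}(x_{R_i})\,E[F_{i,u}1_{x_{V\setminus S_i}}].$$
By (7), this equals $\beta_{i,u}\beta_{j,u}E[F_{i,u}F_{j,u}1_{x_{V\setminus(S_i\cup S_j)}}]$, so it does not depend on $i$. These measures sum to $P$ by Lemma 3(b). Since $\sum_b\beta_{i,u}=1$, they screen every probe and have the marginals defined above. ∎

### 4.2 Step II: From Probes to Parents

Two screened probes turn a rank test into a conditional independence test for a third set. The proof is in Appendix A.2.

**Lemma 7.** *Let $W$ be ancestral and $Y\subseteq W$, with $|Y|\le t$ unless we are in the setting of Theorem 2(b). Suppose $A\cup\partial_WA$, $S_i\cup\partial_WS_i$ and $S_j\cup\partial_WS_j$ are disjoint subsets of $Y$, each of size at most $w$. If a splitting on $Y$ screens $S_i$ by $\partial_WS_i$ and $S_j$ by $\partial_WS_j$, then it screens $A$ by $\partial_WA$.*

Step I screens each probe by its full Markov boundary, which may contain descendants of the vertex of interest. We remove those descendants one at a time.

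**Lemma 8.** *Let $v\notin H$ and $\mathrm{Pa}(v)\subseteq T\subseteq\mathrm{Nd}(v)$, with $|T|\le\ell$ unless we are in the setting of Theorem 2(b). There are three probes with the following property. Let $Y$ be the union of $T\cup\{v\}$ and their windows. If a splitting on $Y$ screens each of them by its boundary, then its marginal on $T\cup\{v\}$ screens $v$ by $\mathrm{Pa}(v)$.*

*Proof.* Of the probes inside $\mathrm{Nd}(v)$, at most four were used for calibration, and at most $\Delta+1$ have windows meeting $\mathrm{Pa}(v)\cup\{v\}$. Choose three others.

Start from $W=V$ and delete the descendants of $v$ in reverse topological order. We maintain that the splitting on $Y\cap W$ screens each chosen probe $S$ by $\partial_WS$.

The deleted vertex $z$ is a sink of $G[W]$. If $z$ is not a child of $S$, then it lies outside $\partial_WS$ and its deletion leaves that boundary unchanged, so $S$ stays screened. Because the windows are disjoint, $z$ is a child of at most one chosen probe. Lemma 7, applied with the other two, screens that probe by its new boundary.

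At the end, $W=\mathrm{Nd}(v)\cup\{v\}$ and $\partial_W\{v\}=\mathrm{Pa}(v)$. Apply Lemma 7 with $A=\{v\}$ and sum out the variables outside $T\cup\{v\}$. The error changes only when $z\in Y$. For Theorem 1 this happens $O(1)$ times, so the final error is $O(\eta)$. ∎

*Proof of Theorem 1.* The set $Y$ in Lemma 8 has at most $\ell+4w$ variables. Lemmas 4 and 8 give
$$P(x_v,x_T,u)=p_u(x_v,x_{\mathrm{Pa}(v)})\,P(x_T,u)+O(\eta).$$
Summing out $T\setminus\mathrm{Pa}(v)$ shows that
$$|p_u-P(x_v\mid x_{\mathrm{Pa}(v)},u)|\;P(x_{\mathrm{Pa}(v)},u)=O(\eta).$$
Since $P(x_T,u)\le P(x_{\mathrm{Pa}(v)},u)$, we may replace $p_u$ by the conditional probability. The sum in the theorem has $O(1)$ terms. ∎

*Proof of Theorem 2.* Part (a) follows from Lemmas 6 and 8.

For (b), we first show that the signed splitting on $V$ is positive. For any vertex $v$, two probes have windows disjoint from $\{v\}\cup\partial\{v\}$. Lemma 7 with $W=Y=V$ gives
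$$\mu_u(x)=p_u(x_v,x_{\partial\{v\}})\,\mu_u(x_{V\setminus\{v\}}).$$
Summing out the other variables shows that $p_u$ is a ratio of marginals on at most $w$ variables, so $p_u>0$ by Lemma 6. Changing one coordinate of $x$ therefore preserves the sign of $\mu_u(x)$. The total mass $\pi_u$ is positive, so $\mu_u>0$ everywhere.

Put $P_u=\mu_u/\pi_u$. By Lemma 8 with $T=\mathrm{Nd}(v)$, each $v\notin H$ is independent of its non-descendants given its parents under $P_u$. Apply the chain rule in a topological order that lists $H$ first. ∎

## 5 LOWER BOUNDS

**Proposition 9.** *Let $G$ be empty, let $k=2$, and let every vertex be a probe, so that $m=n$. For all $n\ge t\ge3$, there is a distribution with*

*(a) $\varepsilon_t=0$ and $\tau_t\ge(2e)^{-2t}/n$,*

*and another with*

*(b) $\varepsilon_n=0$ and $\tau_t\ge4^{-t}/n^2$.*

*In both, no marginal on three variables is a mixture of two product distributions.*

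*Proof.* Use the values $\pm1$. Suppose the marginal on every set $Y$ of at most $t$ variables is
$$P(y)=2^{-|Y|}\Bigl(1+\delta\sum_{v\in Y}y_v\Bigr),\qquad\delta>0.\tag{8}$$
Every test matrix of order at most $t$ has entries of the form $f(a)+f'(b)$, so its rank is at most 2. For two single variables its determinant is $-4^{-|C|-1}\delta^2$. Since $\sigma_1\le1$, we get $\tau_t\ge4^{-t}\delta^2$.

Every pair of variables has covariance $-\delta^2$. In a mixture of two products, covariances have the form $\pi_1\pi_2d_vd_{v'}$, so the three covariances of a triple have a nonnegative product. Hence no triple is such a mixture.

For (b), take $\delta=1/n$. Then (8) defines a distribution on all of $V$.

For (a), take $\delta=e^{-t}/\sqrt n$. Every polynomial $q$ of degree at most $t$ on the uniform cube satisfies $\|q\|_2\le e^t\|q\|_1$ (O'Donnell, 2014, Theorem 9.22). On these polynomials, the functional $\Lambda(q)=\delta\sum_v\hat q(\{v\})$ therefore obeys
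$$|\Lambda(q)|\le\delta\sqrt n\,\|q\|_2\le\|q\|_1.$$
By the Hahn–Banach theorem, $\Lambda$ is integration against a function $\phi$ with $|\phi|\le1$. Then $P=2^{-n}(1+\phi)$ is a distribution, and its Fourier coefficients up to degree $t$ give (8). ∎

A nonnegative matrix of rank at most 2 has nonnegative rank at most 2. These examples therefore pass the nonnegative rank tests as well.

## 6 DISCUSSION

Under pervasive confounding, the existence of $k$ populations is a testable consequence of the data. The number $k$ appears as the position of a common singular value gap. The proofs use only ordinary rank, which supports using it in place of nonnegative rank in practice. The variable $U$ explains the observed dependence statistically. Whether it is a physical cause is a separate question.

The results have three limits. First, we do not obtain the causal Markov conditions at early vertices. Second, we have not optimized $K$, and the strength is itself exponentially small in $t$, so the guarantees concern large sparse systems. Third, the threshold is sharp in $\tau$ only for Theorem 2(a). For Theorem 2(b), a strength of order $1/m$ suffices and a strength of order $1/m^2$ can fail. We leave the correct order open.

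## A Deferred Proofs

### A.1 Proof of Lemma 3

*Calibration.* Fix assignments $g_1$ to $\partial S_1$ and $g_2$ to $\partial S_2$, and put $g=(g_1,g_2)$. Let the rows of the $k\times2^s$ matrix $F_1$ be the top $k$ left singular vectors of $M_0=M[S_1,S_2;g]$. Then $\sigma_k(F_1M_0)\ge\tau$. We also view $F_1$ as a function of $S_1$.

Let $i\ge3$ and let $c$ assign $\partial S_i$. Lemma 1, applied to the rows of $M[S_1\cup S_i,S_2;g,c]$, gives
$$M[S_1,S_2;g,c]=X\,M[S_i,S_2;g,c]+O(\varepsilon)$$
with $X$ bounded. Define $F_i(\cdot,c)=F_1X$. By Lemma 2 with $r=2$ and the event $g_2$, the function $(F_i-F_1)1_{g_1}$ is $\{1,i\}$-null.

*Part (a).* Let $i\in I\subseteq\{3,\dots,m\}$ with $|I|\le2$, and let $c$ assign $\partial S_I$. With $b$ ranging over assignments to $S_2$, the nullity just proved gives
$$\bigl(E[F_i\,1_c1_g1_b]\bigr)_b=F_1\,M[S_1,S_2;g,c]+O(\varepsilon).\tag{9}$$
The right side is the same for both members of $I$. Lemma 2 now proves (a) for all distinct $i,j\ge3$.

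*Part (b).* Lemma 1, applied to the columns of $M[S_1,S_2\cup\partial S_I;g]$, gives $M_0=M[S_1,S_2;g,c]X+O(\varepsilon)$ with $X$ bounded. Multiplying by $F_1$ shows that the matrix in (9) has $\sigma_k=\Omega(1)$.

That matrix is $QM$, where $M=M[S_I,S_2;g,c]$ and $Q$ lists the values of $F_i(\cdot,c)$. By Lemma 1, for each bounded function $\psi$ of $R_I$ there is a bounded vector $\lambda(c)$ with $\psi(\cdot,c)^\top M=\lambda(c)^\top QM+O(\varepsilon)$. By Lemma 2,
$$\psi-\langle\lambda(X_{\partial S_I}),F_i\rangle\quad\text{is }I\text{-null}.\tag{10}$$
Taking $I=\{i\}$ and $\psi=1_b$ gives (b).

*Part (c).* Apply (10) with $I=\{3,4\}$ and $i=3$, first to the entries of $F_3F_4^\top$ and then to $\psi=1$. Fix one assignment $c^*$ to $\partial S_3\cup\partial S_4$. Let $\mathcal T$ and $\alpha$ be the resulting coefficients at $c^*$.

For distinct $i,j\ge5$, take $Z=1_{c^*}1_{g_2}1_c1_b$, where $c$ assigns $\partial S_i\cup\partial S_j$ and $b$ assigns $S_2$. Then
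$$E[(F_3F_4^\top-\mathcal T(F_3))Z]=O(\varepsilon),\qquad E[(1-\langle\alpha,F_3\rangle)Z]=O(\varepsilon).$$
Use (a) to replace $F_3$ by $F_i$ and then $F_4$ by $F_j$. The multipliers involve at most five windows, so they are local. Lemma 2, with $r=2$ and the event $(g_2,c^*)$, gives (c). ∎

### A.2 Proof of Lemma 7

Write $\partial$ for $\partial_W$. Let $p_u^i$ and $p_u^j$ be the functions that screen $S_i$ and $S_j$. For an assignment $d$ to $\partial A\cup\partial S_i\cup\partial S_j$,
$$M[S_i,S_j;d]=\sum_u\mu_u(d)\,p_u^i(p_u^j)^\top+O(\eta).$$
This test is shielded and all factors are bounded. Hence $|\mu_u(d)|=\Omega(1)$ for each $u$, and the matrices with columns $(p_u^i)_u$ and $(p_u^j)_u$ both have $\sigma_k=\Omega(1)$.

Fix an assignment $c$ to $\partial A\cup\partial S_i$, and let $Y'=Y\setminus(A\cup\partial A\cup S_i\cup\partial S_i)$. The triple $(A\cup S_i,\,Y',\,\partial A\cup\partial S_i)$ is a test, and $\sigma_k(M[S_i,Y';c])=\Omega(1)$. By Lemma 1, there is a bounded $X$, depending on $c$, with
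$$P(a,c,y')=\sum_bX_{a,b}\,P(b,c,y')+O(\varepsilon).$$
Here $a,b,y'$ assign $A,S_i,Y'$. Put $p_u(a,c)=\sum_bX_{a,b}\,p_u^i(b,c_{\partial S_i})$. Since $S_i$ is screened,
$$\sum_u\bigl[\mu_u(a,c,y')-p_u(a,c)\mu_u(c,y')\bigr]=O(\eta).$$
Write $y'=(b',y'')$, where $b'$ assigns $S_j$. Since $S_j$ is screened,
$$\sum_up_u^j(b',y''_{\partial S_j})\bigl[\mu_u(a,c,y'')-p_u(a,c)\mu_u(c,y'')\bigr]=O(\eta)$$
for every $b'$. The matrix $(p_u^j)_u$ has a bounded left inverse, so each bracket is $O(\eta)$. Multiplying the $u$th bracket by $p_u^ip_u^j$ shows that $A$ is screened by $\partial A\cup\partial S_i$, with functions $p_u$.

By symmetry, $A$ is also screened by $\partial A\cup\partial S_j$, with functions $p_u'$. Sum both identities down to $A$ and the three boundaries, and divide by $\mu_u(d)$. This gives
$$p_u(a,d_{\partial A},d_{\partial S_i})=p_u'(a,d_{\partial A},d_{\partial S_j})+O(\eta)\qquad\text{for all }d.$$
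The boundaries are disjoint, so we may fix $d_{\partial S_j}$ and vary $d_{\partial S_i}$. Thus $p_u$ is within $O(\eta)$ of a function of $a$ and $d_{\partial A}$ alone, and $A$ is screened by $\partial A$. ∎
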